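# Ordering chunks with feedback: near-optimal completion time in gradient coding with memoryless workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial stragglers, the parameter server can recover a $d$-dimensional gradient from messages of length $d/\ell$ once every data chunk has been processed by $\ell$ distinct workers. How soon this happens depends on the order in which the workers process their chunks. We study this problem when processing times are independent exponentials with known rates and work can be interrupted at no cost. For every assignment, all rates and every $\ell$, we give a polynomial-time ordering algorithm, driven by server feedback, whose expected completion time is within an absolute constant factor of the best adaptive policy. We then determine how much feedback is needed. For $\ell=1$ and $N$ chunks, the worst-case loss from using only $r$ broadcasts lies between $\Omega(\rho)$ and $O(\rho\min\{r,1+\ln\rho\})$, where $\rho=(\ln N)^{1/r}$. For each fixed $\ell$, $\Theta(\log\log N)$ broadcasts are necessary and sufficient for a constant factor on all instances.

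## I. Introduction

A dataset is divided into chunks $\mathcal D_1,\dots,\mathcal D_N$, which are stored redundantly on workers $W_1,\dots,W_m$. In each training iteration, a parameter server (PS) needs $\sum_i g_i$, where $g_i\in\mathbb R^d$ is the gradient on $\mathcal D_i$. Gradient coding (GC) uses the redundancy to tolerate slow workers [2] and to shorten their messages [3].

**Background:** Ramamoorthy, Meng and Girimaji [1] showed that one broadcast from the PS makes all completed work usable. Let $J_i$ be the set of workers that have finished $\mathcal D_i$. The PS waits until the time
$$\tau=\inf\{t:\ |J_i|\ge\ell\text{ for all }i\}$$
and announces the state. Given a shared Gaussian $\ell\times m$ matrix $\mathbf R$, the workers in $J_i$ encode the $\ell$ parts of $g_i$ with the minimum-norm right inverse of the submatrix $\mathbf R_{J_i}$. Each worker sends the sum of its encoded parts, which has length $d/\ell$. Applying $\mathbf R$ to the messages gives $\sum_i g_i$.

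No linear code with this message length can decode before $\tau$, because fewer than $d$ transmitted numbers would depend on some $g_i$. What remains is to make $\tau$ small.

We use the following model, with $N\ge3$.

1. Worker $W_j$ finishes $\mathcal D_i$ after spending time $Z_{ij}$ on it. The $Z_{ij}$ are independent exponentials with known rates $\mu_{ij}$. We set $\mu_{ij}=0$ if $W_j$ does not store $\mathcal D_i$. Every chunk has at least $\ell$ positive rates.
2. A *policy* decides how each worker divides its time among its chunks. It may use randomness and the completions seen so far. Interruptions are free. We write $T^*=\inf\mathbb E\tau$, the infimum being over all policies.
3. A policy *uses $r$ broadcasts* if the PS sends at most $r$ messages, the last being the announcement at time $\tau$. The PS sees all completions and chooses when to send. A worker knows only these messages, the time, shared randomness and its own completions.

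**Related Work:** The protocol of [1] uses one broadcast and a fixed order at each worker. Its ordering minimizes a worst-case count of processed chunks for $\ell=1$ on regular assignments with $N=m$. Larger $\ell$ and general assignments are left open there. Amiri and Gündüz [4] analyze the mean completion time of two fixed orderings. Feedback is used to select a code in [5] and to move data between workers in [6].

For $\ell=1$, our problem is the continuous-time version of multiprocessor scheduling under uncertainty [7]. For the discrete-time problem, Lin and Rajaraman [8] obtained ratio $O(\log N)$, and Crutchfield, Dzunic, Fineman, Karger and Scott [9] obtained $O(\log\log\min\{m,N\})$. We borrow from [9] the doubling of service targets and the representation of jobs by exponential thresholds. Their algorithm runs in phases, each of which may cost as much as the optimum. Changing the growth factor of the phases from $2$ to $\rho$ essentially gives the bound $O(r\rho)$ in Theorem 2(a). A constant ratio requires a different argument. Trade-offs with exponent $1/r$ also occur in stochastic covering with limited adaptivity [10].

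**Motivation:** The PS in [1] watches the progress of the cluster, but this information affects only the stopping time and the encoding. Workers therefore keep processing chunks that already have $\ell$ copies while other chunks wait. We ask how fast GC can be when feedback also guides the ordering, and how many broadcasts that takes.

**Main Contributions:** Implied constants are absolute unless we say that $\ell$ is fixed. Polynomial time means a number of operations on real numbers that is polynomial in $N$, $m$ and the logarithm of the ratio between the largest and smallest positive rates.

**Theorem 1.** *In the model above, for all rates and every $\ell$, a policy with $\mathbb E\tau=O(T^*)$ can be computed in polynomial time. This policy uses unrestricted feedback.*

Collecting one copy of every chunk at a time would lose a factor of up to $\ell$. Theorem 1 has no such loss.

**Theorem 2.** *In the same model, let $r\ge1$ and $\rho=(\ln N)^{1/r}$.*

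*(a) For $\ell=1$, a policy with $r$ broadcasts and $\mathbb E\tau=O(\rho\min\{r,1+\ln\rho\})\,T^*$ can be computed in polynomial time.*

*(b) For general $\ell$, a policy with $\ell r$ broadcasts achieves $\ell$ times this bound.*

*(c) For every $\ell$ and infinitely many $N$, there is an instance on which, for all $r$, every policy with $r$ broadcasts has $\mathbb E\tau=\Omega(\rho)\,T^*$.*

*In particular, for fixed $\ell$, a constant ratio on all instances requires, and is achieved with, $\Theta(\log\log N)$ broadcasts.*

Section II characterizes $T^*$ up to a constant factor by deterministic inequalities. Sections III and IV prove the two theorems. Section V shows that fixed orderings lose an unbounded factor even on regular assignments with identical workers.

## II. Characterizing the optimal completion time

When $W_j$ spends time $t$ on $\mathcal D_i$, we say that the chunk receives *hazard* $\mu_{ij}t$. Our policies start by giving $\mathcal D_i$ a share $y_{ij}$ of $W_j$. A chunk that stays incomplete moves through levels $k=0,1,\dots$ and asks for larger shares. Define
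$$M_k=32^{2^k},\qquad x_{ijk}=\min\{1,M_ky_{ij}\},\qquad \lambda_{ik}(J)=\sum_{j\notin J}\mu_{ij}x_{ijk}.$$

A *plan of length $T$* consists of shares $y_{ij}\ge0$ with $\sum_i y_{ij}\le1$ for every $j$, and integers $K_i\ge1$. Writing $a_{ij}=\mu_{ij}y_{ij}T$, we require:

- **(P1)** $\sum_j\min\{a_{ij},1\}\ge\ell$ for every $i$.
- **(P2)** $\sum_j\min\{a_{ij},\,1-\tfrac12e^{-\mu_{ij}T}\}\ge\ell-1$ for every $i$.
- **(P3)** $\sum_{k<K_i}2^k/\lambda_{ik}(J)\le4T$ for every $i$ and every $J$ with $|J|<\ell$.
- **(P4)** $\sum_i\exp(-2^{K_i+1})\le6$.

By (P1), $\lambda_{ik}(J)\ge1/T$ whenever $|J|<\ell$. Hence (P3) always holds with $K_i=1$.

**Claim 1.** *For every $T>8T^*$ there is a plan of length $T$ in which $\sum_i y_{ij}\le1/8$ for all $j$ and the sum in (P4) is at most $1$.*

*Proof.* Take a policy that stops at $\tau$ and has $\mathbb E\tau\le T/8$. Then $\Pr(\tau>T)\le1/8$. Let $y_{ij}T$ be the expected time that $W_j$ spends on $\mathcal D_i$. Then $\sum_i y_{ij}\le1/8$, and $a_{ij}$ is the probability that $W_j$ finishes $\mathcal D_i$. Thus $a_{ij}\le 1$ and $\sum_j a_{ij}\ge\ell$, which gives (P1).

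For (P2), fix $i$ and let $G=\{j:a_{ij}>1-\frac12e^{-\mu_{ij}T}\}$. Let $Y$ count the $j\in G$ with $Z_{ij}>T$. Its mean is $\sigma=\sum_{j\in G}e^{-\mu_{ij}T}$, and $\mathbb EY^2\le\sigma+\sigma^2$. By Cauchy–Schwarz,
$$\sum_{j\in G}(1-a_{ij})\ge\mathbb E[Y\mathbf 1_{\{\tau\le T\}}]\ge\sigma-\sqrt{(\sigma+\sigma^2)/8}\ge\sigma/2-1 .$$
So the truncation in (P2) removes at most $1$ from $\sum_j a_{ij}$.

Let $K_i$ be the largest integer for which (P3) holds. Choose a set $J$ that violates (P3) for $K_i+1$, and put $t_k=2^k/\lambda_{ik}(J)$ for $k\le K_i$. Call $k$ *long* if $t_k\ge2^{-k}T$. Since $\sum_k t_k>4T$, the long levels have total length more than $2T$.

Let $\Lambda_i(t)$ be the hazard that $\mathcal D_i$ receives from workers outside $J$, frozen when one of them finishes it. This happens by time $\tau$. Let $E_i$ be the event that $\Lambda_i$ reaches $2^{K_i+1}-1$, and put $p_i=\exp(1-2^{K_i+1})$.

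The process $e^{\Lambda_i(t)}\mathbf 1_{\{\Lambda_i\text{ not frozen}\}}$, stopped when $\Lambda_i$ reaches that value, is a bounded martingale. Two such martingales have no common jumps, so their product is also a martingale. Therefore $\Pr(E_i)=p_i$, and $\Pr(E_i\cap E_{i'})=p_ip_{i'}$ for $i\ne i'$.

For long $k$, let $B_k$ be the event that $\Lambda_i$ reaches $2^{k+1}-1$ and that, by then, workers with $M_ky_{ij}<1$ have supplied at least $2^{k-1}$ of it. The expected total contribution of these workers is at most $T\lambda_{ik}(J)/M_k$. Markov's inequality gives
$$\Pr(B_k)\le\frac{2T}{M_kt_k}\le\frac{2^{k+1}}{M_k}.$$
Optional stopping gives $\Pr(B_k\cap E_i)=\Pr(B_k)\,p_i\,e^{2^{k+1}-1}$. Since $\sum_k2^{k+1}e^{2^{k+1}-1}/M_k<1/2$, the event $E_i'=E_i\setminus\bigcup_kB_k$ has probability at least $p_i/2$.

On $E_i'$, consider the period in which $\Lambda_i$ grows from $2^k-1$ to $2^{k+1}-1$, for long $k$. More than $2^{k-1}$ of this hazard comes from workers with $x_{ijk}=1$, whose total rate is at most $\lambda_{ik}(J)$. The period therefore lasts more than $t_k/2$. Summing over the long levels shows that $\tau>T$ on $E_i'$.

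With $p=\sum_i p_i$, the second moment inequality now gives
$$\frac18\ge\Pr\Big(\bigcup_iE_i'\Big)\ge\frac{(p/2)^2}{p+p^2}.$$
Hence $p\le1$. ∎

**Claim 2.** *A plan of length at most $160\,T^*$ can be found in polynomial time.*

The proof is in Appendix A. The next section turns any plan of length $T$ into a policy.

## III. Chunk ordering algorithm

Rescale time so that the plan has length $1$. We also multiply all completion rates by a large absolute constant $C$, while keeping the symbols $\mu_{ij}$ and $a_{ij}=\mu_{ij}y_{ij}$ for the unmultiplied values. One time unit below thus costs $CT$ in real time.

**Bids.** View the capacity of $W_j$ as a circle of circumference $1$. For each $k$, lay half-open arcs $I_{1jk},\dots,I_{Njk}$ of lengths $x_{ijk}$ end to end around the circle. Their total length is at most $M_k$, so each position lies in at most $M_k$ of them. Chunks bid for arcs. Each position of $W_j$ goes to the bidder with the largest $\mu_{ij}$, with ties broken by index.

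**Requests.** A request of $\mathcal D_i$ has a worker set $U$ and a range of levels. At level $k$ it bids for $I_{ijk}$ at every $j\in U\setminus J_i$. It leaves that level at the first multiple of $2^{-k}$ at which
$$(\text{time spent at level }k)\cdot\sum_{j\in U\setminus J_i}\mu_{ij}x_{ijk}\ \ge\ 2^k. \tag{1}$$
Here $J_i$ is the current set of finishers. The request advances whether or not its bids win.

**Units.** Call $W_j$ *heavy* for $\mathcal D_i$ if $a_{ij}\ge1/4$, and *light* otherwise. Let $H_i$ be the set of heavy workers. Pack the light workers greedily into $n_i$ groups, each with total $a_{ij}$ in $[1/4,1/2)$, leaving a total below $1/4$. The *units* of $\mathcal D_i$ are these groups and the individual heavy workers.

Put $z_u=1$ for a group $u$, and $z_u=\max\{1,\mu_{ij}\}$ for a heavy unit $u=\{j\}$. For a nonempty set $F$ of units, put $z(F)=\sum_{u\in F}z_u$ and $k_0(F)=\lceil\log_2(8z(F))\rceil$.

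> **Algorithm 1: Order-Chunks**
>
> 1. *Time $[0,1]$.* Each $W_j$ reserves disjoint arcs of lengths $y_{ij}$ for its chunks.
> 2. *Time $[1,6]$.* Each unfinished pair $(i,j)$ with $j\in H_i$ runs a request with $U=\{j\}$ and levels $0\le k\le\log_2\mu_{ij}$.
> 3. *Time $[6,16]$.* A unit has *failed* if none of its workers finished the chunk by time $6$. Let $F_i$ be the set of failed units. Each chunk with $|J_i|<\ell$ runs a request on its light workers with levels $k_0(F_i)\le k<K_i$. It withdraws when $|J_i|=\ell$.
> 4. Finish the remaining chunks one after another, using all of their workers.

**Remark 1.** All level changes occur on a dyadic grid. If $\Delta$ is its finest mesh, a worker may serve position $t/\Delta \bmod 1$ at time $t$. It then runs one chunk at a time, and the analysis below is unchanged.

### A. A bound on blocking

A chunk may reach a high level because its bids lose to other chunks, which were themselves blocked. The next claim controls these cascades. Its proof is related to witness trees in load balancing [11] and to the encoding method of Kleitman and Winston [12].

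Let $\Pi$ be a Poisson process of intensity $C\nu$ on a finite measure space $(\Omega,\nu)$. Consider finitely many *nodes* $v$. Each has two fixed sets $R_v,S_v\subseteq\Omega$, with $h_v=\nu(R_v)\ge1/4$. Depending on $\Pi$, some nodes are declared *passed*. In our applications, $R_v$ is a region for which a chunk bid without success, and $S_v$ contains its next bids.

We use the following terms for a set $\mathcal T\subseteq\Omega$.

- $\mathcal T$ *reaches* $v$ if $S_v\cap\mathcal T$ contains a point of $\Pi$ or has measure at least $1/8$.
- $\mathcal T$ *covers* $v$ if $\nu(R_v\cap\mathcal T)\ge h_v/2$.
- $\mathcal T$ is *closed* if it is a union of sets $R_v$ of passed nodes and covers every passed node that it reaches.

**Claim 3.** *Let $c\ge4$ and $C\ge8c+352$. Suppose that*

*(i) $\sum_{v:\,\omega\in S_v}e^{-ch_v}\le1$ for every $\omega\in\Omega$, and*

*(ii) almost surely, every closed set satisfies $\Pi(\mathcal T)\le24\,\nu(\mathcal T)$.*

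*Then $\Pr(v\text{ is passed})\le e^{-Ch_v/4}$ for every node $v$.*

*Proof.* Fix a node $v_0$. Give every node $v$ an independent coin with heads probability $\pi_v=e^{-ch_v}\le1/2$. Start with $\mathcal T=R_{v_0}$. While some unexamined node is reached but not covered, examine the first such node $v$, and add $R_v$ to $\mathcal T$ if its coin shows heads.

For fixed coins, each added piece is determined by the points of $\Pi$ in the earlier pieces. A new piece $B$ has $\mathbb Ee^{-\Pi(B)}\le e^{-C\nu(B)/2}$ conditionally on the past. The final set therefore satisfies
$$\mathbb E\exp\big(C\nu(\mathcal T)/2-\Pi(\mathcal T)\big)\le1. \tag{2}$$

Now fix a realization of $\Pi$ in which $v_0$ is passed. Consider the run in which an examined coin shows heads exactly when its node is passed. This run ends in a closed set. Let $h\ge h_{v_0}$ be its measure. By (ii), it contains at most $24h$ points.

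Every added node contributes new measure at least $h_v/2$, so the added nodes have $\sum h_v\le2h$. Every examined node is reached, so by (i) the examined nodes have
$$\sum\pi_v\le\Pi(\mathcal T)+8\nu(\mathcal T)\le32h .$$
Since $1-\pi_v\ge e^{-2\pi_v}$, the coins produce this run with probability at least $e^{-(2c+64)h}$. Its conditional contribution to (2) is at least $e^{(C/2-2c-88)h}\ge e^{Ch_{v_0}/4}$. Averaging over $\Pi$ proves the claim. ∎

We will also need to describe the unfinished workers of a chunk using few nodes.

**Claim 4.** *Given weights $w_j\ge0$ on a finite set $U$ and an integer $D\ge1$, there is a family of at most $16^D$ subsets of $U$ with the following property. For every $J\subseteq U$ with $|J|\le D$, some member $V$ avoids $J$ and has $w(V)\ge w(U\setminus J)/3$.*

*Proof.* If $|U|\le2D$, take all subsets. Otherwise make the $2D$ heaviest elements singleton blocks. Deal the others, in decreasing order of weight, cyclically into $2D$ further blocks. Let $w_0$ be their total weight and $\epsilon$ their largest weight. Each of these blocks weighs at most $w_0/(2D)+\epsilon$.

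Take all unions of blocks as the family, and let $V$ be the union of the blocks that avoid $J$. Its part among the $2D$ heaviest elements has weight $w_1\ge D\epsilon$. The rest has weight $w_2\ge w_0/2-D\epsilon$. Hence $w(U\setminus J)\le w_1+w_0\le3w_1+2w_2\le3w(V)$. ∎

### B. Analysis of Algorithm 1

**Counting units:** Put $b_i=|H_i|+n_i-\ell+1$. The light workers have total $a_{ij}$ below $n_i/2+1/4$. So (P1) and integrality give $\ell-|H_i|\le n_i/2$, and hence $b_i\ge n_i/2+1$. Similarly, (P2) gives $\frac12\sum_{j\in H_i}e^{-\mu_{ij}}\le b_i+1/4$. Consequently,
$$\sum_ue^{-z_u}\le5b_i. \tag{3}$$

Suppose $|J_i|<\ell$ at time $6$. Each unit outside $F_i$ has supplied a copy. Thus $|F_i|\ge b_i$, and the chunk needs at most $|F_i|$ more copies. While it remains incomplete, the number of light workers in $J_i$ is at most
$$\ell-|H_i|+|F_i|\le2|F_i|\le2^{k_0(F_i)}. \tag{4}$$

**Timing:** In Step 2, level $k$ lasts at most $2^k/\mu_{ij}+4\cdot2^k/M_k+2^{-k}$. These bounds sum to less than $5$. So an unfinished pair goes through all its levels, on a deterministic timetable.

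Suppose that $\mathcal D_i$ is incomplete at time $16$, with finisher set $J$. For $k_0(F_i)\le k<K_i$, (P3) gives $\lambda_{ik}(J)\ge2^k/4\ge2z(F_i)$. The unfinished heavy workers contribute at most $z(F_i)$ to $\lambda_{ik}(J)$. So the light workers contribute at least half of it, and level $k$ lasts at most $2\cdot2^k/\lambda_{ik}(J)+2^{-k}$. These bounds sum to less than $10$. We conclude:
$$\text{if }\mathcal D_i\text{ is incomplete at time }16,\text{ then }k_0(F_i)\ge K_i\text{ or it has left level }K_i-1. \tag{5}$$

**Poisson representation:** Let $\Omega$ consist of the tuples $(t,j,\xi,\eta)$, where $t\in[0,16]$, $\xi$ is a position of $W_j$, and $0\le\eta\le\max_{i',j'}\mu_{i'j'}$. Let $\nu$ be Lebesgue measure for each $j$. A point of $\Pi$ completes the pair $(i,j)$ if position $\xi$ belongs to $\mathcal D_i$ at time $t$ and $\eta\le\mu_{ij}$. This gives the correct completion rates.

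The *region* of a collection of bids of $\mathcal D_i$ consists of the triples $(t,j,\xi)$ bid for, together with all $\eta\le\mu_{ij}$. Because the bidder with the largest rate wins,
$$\text{every point of }\Pi\text{ in the region of a bid that is made causes a completion.} \tag{6}$$

Let $P_i$ be the region reserved for $\mathcal D_i$ in Step 1, and let $P_u\subseteq P_i$ be the part belonging to unit $u$. The sets $P_i$ are disjoint, and $\nu(P_u)\ge1/4$. Let $Q_{ik}$ be the set of points with $\xi\in I_{ijk}$. For each $k$, a point lies in at most $M_k$ of the sets $Q_{ik}$.

**Nodes:** We use three kinds.

*Chain nodes.* Each unit $u$ has a chain whose first region is $P_u$. For a heavy unit, the chain continues with the regions of its levels in Step 2. The set $S_v$ is the next region of the chain, or is empty for the last node. A node is passed if no worker of $u$ has finished the chunk by the end of its time interval. The last region of the chain, denoted $L_u$, has measure at least $z_u/4$.

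*Set nodes.* For each set $F$ of units of $\mathcal D_i$ with $|F|\ge b_i/2$, there is a node with
$$R_v=\bigcup_{u\in F}L_u,\qquad S_v=P_i\cup Q_{i,k_0(F)}.$$
It is passed if all units in $F$ fail. Its measure satisfies $h_v\ge z(F)/4\ge\max\{b_i/8,\,2^{k_0(F)}/64\}$. By (3), the set nodes of one chunk satisfy
$$\sum_ve^{-44h_v}\le e^{-5b_i}\prod_u(1+e^{-z_u})\le1. \tag{7}$$

*Level nodes.* For $k<K_i$, apply Claim 4 to the light workers of $\mathcal D_i$, with weights $\mu_{ij}x_{ijk}$ and $D=2^k$. Choose a member $V$ of the family and an interval in $[6,16]$ whose endpoints are multiples of $2^{-k}$. If the region of level-$k$ bids on $V$ during this interval has measure at least $2^k/3$, make it a node, with $S_v=Q_{i,k+1}$. It is passed if all these bids are made.

There are at most $(10\cdot2^k+1)^216^{2^k}\le e^{8\cdot2^k}$ level nodes for each $i$ and $k$. By (1), (4) and Claim 4, a request that leaves level $k$ in Step 3 has passed one of them.

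**Condition (i):** Fix $\omega$. For $c\ge44$, the three kinds of nodes contribute at most
$$\sum_kM_ke^{-c2^k/4},\qquad e^{-(c-44)/4}+\sum_kM_ke^{-(c-44)2^k/64},\qquad\sum_kM_{k+1}e^{(8-c/3)2^k},$$
respectively. The middle bound uses (7). Since $\ln M_k=O(2^k)$, the total is at most $1$ for a large absolute constant $c$.

**Condition (ii):** Let $\mathcal T$ be closed. A passed region $P_u$ contains no point of $\Pi$. By (6), every point of $\Pi$ in $\mathcal T$ is therefore a completion in Step 2 or Step 3.

If a passed chain node is covered, its predecessor is passed and reached, and hence covered. Repeating this argument gives $\nu(P_u\cap\mathcal T)\ge1/8$. A Step 2 completion in $\mathcal T$ makes $\mathcal T$ reach a passed node of the winner's chain. Each heavy unit completes at most once, so $\mathcal T$ contains at most $8\nu(\mathcal T)$ such completions.

Now suppose that $\mathcal T$ contains a Step 3 completion of $\mathcal D_i$. Descending in the same way through its passed level nodes shows that the set node of $F_i$ is reached, and hence covered. By averaging, the last chain node of some $u\in F_i$ is covered. Therefore $\nu(P_i\cap\mathcal T)\ge1/8$, and every set node of $\mathcal D_i$ is reached.

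Let $F'$ consist of the units in $F_i$ whose last chain node is not covered. If $|F'|\ge b_i/2$, the set node of $F'$ would be passed and reached but not covered. So $|F'|<b_i/2\le|F_i|/2$. Descending the chains of the units in $F_i\setminus F'$ gives $\nu(P_i\cap\mathcal T)\ge|F_i|/16$.

The chunk has at most $|F_i|$ completions in Step 3. Hence $\mathcal T$ contains at most $16\nu(\mathcal T)$ Step 3 completions, which proves (ii).

**Proof of Theorem 1:** By (5), (7) and Claim 3, the probability that $\mathcal D_i$ is incomplete at time $16$ is at most
$$e^{-(C/4-44)2^{K_i}/64}+e^{(4-C/24)2^{K_i}}\le\exp(-2^{K_i+1})$$
for a large absolute constant $C$. By (P4), at most $6$ chunks enter Step 4 in expectation.

By memorylessness, the mean real time spent on such a chunk is at most the mean of the $\ell$-th smallest of $Z_{i1},\dots,Z_{im}$. No policy finishes before that order statistic, so its mean is at most $T^*$. Thus $\mathbb E\tau\le16CT+6T^*$, and Claim 2 completes the proof. ∎

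The same argument bounds $T^*$ by the length of any plan. Increasing $C$ makes the failure probability of $\mathcal D_i$ at most $\frac1{12}\exp(-2^{K_i+1})$. Then $T^*\le16CT+T^*/2$. Together with Claim 1, this shows that the infimum of plan lengths is $\Theta(T^*)$.

### C. Illustrative example

Let $N=m$, let every worker store $\delta\ge\ell$ chunks, and let every chunk have $\delta$ workers. Suppose all positive rates equal $1$. Then
$$T^*=\Theta\Big(\ell+\frac{\ln N}{\delta-\ell+1}\Big). \tag{8}$$

For the upper bound, let $T$ be the expression in parentheses. Take $y_{ij}=1/\delta$ on stored chunks, and take the least $K_i\ge1$ with $2^{K_i+1}\ge\ln N$. Then (P4) holds, and (P1) and (P2) follow from $T,\delta\ge\ell$. The sum in (P3) is at most $(2\ln N+\delta)/(\delta-\ell+1)\le4T$.

For the lower bound, $N\ell$ completions are needed and the total rate is at most $N$. Also, choose any $\delta-\ell+1$ workers for each chunk. At least one of them must finish it. So $\tau$ is at least the maximum of $N$ independent exponentials of rate $\delta-\ell+1$.

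## IV. Chunk ordering with few broadcasts

Let $\ell=1$, with the normalization of Section III. Choose $q\in\{1,\dots,r\}$ and put $\beta=\max\{2,(\ln N)^{1/q}\}$.

We first define a *reference policy* with unrestricted feedback, under which the hazard of each chunk grows gradually. The workers then run a factor $\beta$ ahead of it. This lets the PS predict the reference policy from one broadcast to the next.

The reference policy starts with Step 1 of Algorithm 1. It continues for $r-1$ epochs, each of length $6/(r-q+1)$, under three rules.

- An incomplete chunk goes through levels $0,\dots,K_i-1$. At level $k$ it bids for its arcs $I_{ijk}$, shortened if necessary so that the total rate it bids for is $\min\{\lambda_{ik}(\emptyset),4^k\}$. Positions are awarded as before.
- It leaves level $k$ when its region at that level has measure $2^k$.
- Let $s_i$ be the hazard it has actually received since time $1$, and let $s_i^0$ be the value at the start of the epoch. If $s_i$ reaches $\beta(1+s_i^0)$, the chunk suspends its bids until the epoch ends.

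By (P3), all levels together need at most $6$ units of unsuspended time.

> **Algorithm 2: Order-Chunks-in-Rounds**
>
> 1. *Round 1.* Run Step 1 of Algorithm 1. Then give each chunk additional hazard exactly $\beta$, using time at most $\beta y_{ij}$ on $W_j$. This is possible by (P1).
> 2. *Round $n+1$, for $1\le n<r$.* The PS computes epoch $n$ of the reference policy and broadcasts it. Each worker goes through its chunks in turn, allotting each one $\beta$ times its time in that epoch.
> 3. After round $r$, the workers return to the shares $y_{ij}$ until the final broadcast.

### A. Analysis of Algorithm 2

**The PS can compute each epoch:** We use the threshold representation of [9]. Let $X_1,\dots,X_N$ be independent exponentials of rate $C$. A chunk that survives Step 1 of Algorithm 1 is first finished when its subsequent hazard reaches $X_i$. Use the same thresholds for the real and the reference executions.

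At the end of round $n$, the real hazard allotted to $\mathcal D_i$ since time $1$ is $\beta(1+s_i^0)$, where $s_i^0$ refers to epoch $n$. If the chunk has been finished, its completion time reveals $X_i$. Otherwise $X_i>\beta(1+s_i^0)$, and the suspension rule prevents it from finishing in reference epoch $n$.

The PS therefore knows everything that affects this epoch. The shares change only at completions, suspensions and level changes, so the computation takes polynomial time.

**The reference policy rarely exhausts its levels:** After $p\ge1$ suspensions, $s_i\ge\beta^p\ge2^p$. Up to the end of level $k$ we have $s_i<2^{k+1}$, so there are at most $k$ suspensions. The bids at level $k$ thus occupy at most $k+1$ intervals within $[1,\,1+6(k+1)]$.

Round these intervals inward to multiples of $4^{-k-1}$. The region loses measure at most $(k+1)/2\le2^{k-1}$. The number of possible rounded regions is $e^{O((k+1)^2)}=e^{O(2^k)}$.

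Use the Poisson representation on the whole time horizon of the reference policy, with the following nodes.

- Each chunk has a node with $R_v=P_i$ and $S_v=Q_{i0}$. It is passed if the chunk is unfinished at time $1$.
- Each possible rounded level-$k$ region of measure at least $2^{k-1}$ is a node with $S_v=Q_{i,k+1}$. It is passed if all its bids are made.

Condition (i) of Claim 3 holds for an absolute constant $c$, as before. For (ii), every point of $\Pi$ in a closed set completes some chunk $\mathcal D_i$. Descending its levels gives $\nu(P_i\cap\mathcal T)\ge1/2$. Each chunk completes once, so $\Pi(\mathcal T)\le2\nu(\mathcal T)$.

By Claim 3 and a union bound, for large $C$ the chunk leaves level $K_i-1$ unfinished with probability at most $\exp(-2^{K_i+1})$.

**Proof of Theorem 2(a):** Suppose $\mathcal D_i$ is unfinished after round $r$. Its real hazard is $\beta(1+s_i)\ge s_i$, so it is also unfinished in the reference execution.

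If it was suspended at least $q-1$ times, then $X_i>\beta^q\ge\ln N$. This has probability at most $1/N$. Otherwise at least $r-q+1$ epochs had no suspension. Their total length is at least $6$, so the chunk left level $K_i-1$ unfinished.

By (P4), at most $7$ chunks remain in expectation. Each has completion rate at least $1$ in Step 3 of Algorithm 2. Therefore
$$\mathbb E\tau=O\Big(\frac{r}{r-q+1}\,(\ln N)^{1/q}\Big)T^*.$$
Taking $q=r$ gives ratio $O(r\rho)$. Alternatively, put $\epsilon=1/(2+2\ln\rho)$ and $q=\lceil(1-\epsilon)r\rceil$. Then $r-q+1\ge\epsilon r$ and $(\ln N)^{1/q}\le\rho^{1+2\epsilon}\le e\rho$. This gives ratio $O(\rho(1+\ln\rho))$. ∎

**Proof of Theorem 2(b):** Make $\ell$ passes. In each pass, every incomplete chunk obtains one more copy, with the rates of its previous finishers set to zero. The last broadcast of a pass starts the next one.

The optimum for a pass is at most $T^*$. Indeed, one can run any policy for the original instance and simulate the removed pairs. Among any $\ell$ finishers of a chunk, at least one is new. Now apply (a) to each pass. ∎

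### B. Lower bound

**Proof of Theorem 2(c):** Let $n$ be large and $N=n2^n$. Form $2^n$ groups of $n$ chunks. Each group has its own $N^2$ *slow* workers, which store all of its chunks and have rate $n/N^2$. Each chunk also has $\ell-1$ private workers of rate $N\ell$. Every chunk needs at least one slow completion. Until it has one, we call it *untouched*.

With unrestricted feedback, the slow workers of a group can process its chunks one after another. The time $Y$ that this takes satisfies $\mathbb Ee^{nY/2}=2^n$. The expected maximum over the groups is therefore at most $(2/n)\ln4^n<3$. The private workers all finish in expected time at most $1$. Hence $T^*\le4$.

Put $b=\lfloor n^{1/r}\rfloor$, so that $\rho<2b$. If $b=1$ there is nothing to prove. Otherwise $2^r\le n$. We show that $\tau>t:=b/8$ with probability tending to $1$, uniformly over $r$ and all policies with $r$ broadcasts.

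Give each slow worker a Poisson clock whose ticks complete the chunk being served. Under time sharing, a tick selects a chunk according to the shares. With probability at least $1-n^4/N$, no clock ticks twice by time $t$.

The broadcasts divide the execution into $r$ rounds, some possibly empty. At the start of a round, each slow worker has a *default schedule*, which it follows until its next completion or the next broadcast. If no clock ticks twice, every tick up to time $t$ occurs on a default schedule.

Let $G_s$ be the number of groups with at least $b^{r-s}$ untouched chunks after round $s$. Thus $G_0=2^n$. Condition on the history at the start of round $s$, and fix $u\in\{t/r,2t/r,\dots,t\}$.

In each group counted by $G_{s-1}$, choose the $b^{r-s}$ untouched chunks that receive the least hazard from the default schedules in the next $u$ time units. Their total hazard is at most $nu/b$. They escape all ticks of the default schedules with probability at least $e^{-nu/b}$, independently across groups. If $G_{s-1}e^{-nu/b}\ge2^{n/2}$, the Chernoff bound shows that at least $\frac12G_{s-1}e^{-nu/b}$ groups escape, except with probability $\exp(-2^{n/2}/8)$.

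Take a union bound over the $r^2$ choices of $(s,u)$. Suppose that none of the exceptional events occurs and that $\tau\le t$. Round each round length up to a positive multiple $u_s$ of $t/r$. Then $\sum_su_s\le2t$, and induction gives
$$G_s\ge2^{n-s}\exp\Big(-\frac nb\sum_{s'\le s}u_{s'}\Big)\ge\frac{2^ne^{-n/4}}{n}\ge2^{n/2}.$$
So an untouched chunk remains at the final broadcast, which is a contradiction. Hence $\mathbb E\tau=\Omega(b)=\Omega(\rho)\,T^*$. ∎

## V. Comparison with fixed orderings

Consider again the regular assignments of Section III-C. Suppose each worker processes its chunks to completion in a fixed order, as in [1].

**Claim 5.** *If $\delta\le N^{1/4}$ and $N$ is large, every fixed ordering has $\mathbb E\tau=\Omega(\sqrt{\ln N})$.*

*Proof.* Put $t=\sqrt{(\ln N)/32}\ge1$, and let $Y$ be Poisson with mean $t$. A worker has not finished its $p$-th chunk at time $t$ with probability $\Pr(Y<p)$.

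For $p\le2t$, we have $-\ln\Pr(Y<p)\le t$. For $p>2t$, Markov's inequality gives $\Pr(Y\ge p)\le1/2$, so $-\ln\Pr(Y<p)\le2\Pr(Y\ge p)$. The sum over $p$ is therefore at most $2t^2+2t\le4t^2$.

By averaging, at least half of the chunks have probability at least $e^{-8t^2}=N^{-1/4}$ of having no copy at time $t$. Among them, one can choose greedily $N/(2\delta^2)\ge\sqrt N/2$ chunks with disjoint worker sets. These events are independent, so $\Pr(\tau>t)\to1$. ∎

For $\delta=\lceil\ln N\rceil$ and fixed $\ell$, (8) gives $T^*=\Theta(1)$. Theorem 2 then achieves constant expected time with $O(\log\log N)$ broadcasts. Every fixed ordering is slower by a factor $\Omega(\sqrt{\log N})$.

## VI. Limitations of this work

The guarantees assume independent exponential processing times, known rates and free interruptions. They do not cover undetected worker failures, slowdowns that are correlated across chunks, or the discrete-time problem of [7]. The time $\tau$ excludes the latency of broadcasts. The constants are large and have not been optimized, and we report no experiments.

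Two gaps remain in Theorem 2. For $\ell=1$, the bounds differ by a factor of order $\min\{r,1+\ln\rho\}$, which is constant when $r$ or $\rho$ is bounded. For growing $\ell$, we have not determined how many broadcasts are needed to attain the absolute constant of Theorem 1.

## VII. Conclusions

The encoding of [1] reduces exact, communication-efficient GC to collecting $\ell$ copies of every chunk. For memoryless workers, we have characterized the optimal expected collection time up to a constant factor, and attained it in polynomial time for every assignment and every $\ell$. For fixed $\ell$, a constant factor requires $\Theta(\log\log N)$ broadcasts in the worst case, and that many suffice.

## Appendix A. Computing a plan

We prove Claim 2. Try successive doublings of $T$, starting from $1/\sum_{i,j}\mu_{ij}\le T^*$. We show that the procedure below returns a plan of length $10T$ whenever $T>8T^*$. Since $T^*\le N\ell/\mu_{\min}$, where $\mu_{\min}$ is the smallest positive rate, polynomially many trials suffice. Rescale so that $T=1$.

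**Testing (P3):** Fix $i$, an integer $K=O(\log\log(3N))$, and shares satisfying (P1). Put $\phi_J(y)=\sum_{k<K}2^k/\lambda_{ik}(J)$. Move each weight $\mu_{ij}x_{ijk}$ to the nearest point of $[1/m,4^k]$, and call the resulting sum $\tilde\phi_J$. Since $\lambda_{ik}(J)\ge1$ for $|J|<\ell$,
$$\phi_J/2\le\tilde\phi_J\le\phi_J+2 .$$

We maximize $\tilde\phi_J$ within a factor $2$ by maintaining approximate Pareto sets, as in [13]. Place the workers at the leaves of a balanced binary tree of depth $D=O(\log 2m)$, with $D\ge1$. At each tree node, combine the candidate sets $J$ of its children. Record $|J|$ and the $K$ weight sums over the workers of the subtree outside $J$. Keep one candidate for each cardinality and each vector of sums rounded to powers of $2^{1/D}$, treating zero separately.

The accumulated error is at most a factor $2$. Each sum has $O(\log^2(mN))$ rounded values, so there are $\ell\,(mN)^{o(1)}$ candidates per node. In polynomial time we thus obtain a set $\hat J$ with $|\hat J|<\ell$ and
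$$\max_{|J|<\ell}\phi_J\le4(\phi_{\hat J}+2). \tag{9}$$

**Finding the shares:** Let $\mathcal Z$ be the set of points $(y,p)\in[\frac1{4N},1]^{Nm}\times[\frac1N,3]^N$ with the following properties.

- The convex constraints $\sum_iy_{ij}\le1$, $\sum_ip_i\le3$, (P1) and (P2) hold.
- For each $i$, (P3) holds for some integer $K_i'\ge1$ with $\exp(-2^{K_i'+1})\le p_i$.

If $T>8T^*$, Claim 1 and monotonicity show that $\mathcal Z$ contains a cube of side $1/(4N)$.

Run the ellipsoid method [14]. At each query we either output a plan or give a halfspace that contains $\mathcal Z$ and does not have the query in its interior. The usual volume argument, which does not need $\mathcal Z$ to be convex, then forces an output within polynomially many queries. If there is no output by then, we double $T$.

If the query $(y,p)$ violates a box constraint or a convex constraint, use that constraint. Otherwise let $K_i\ge1$ be the least integer with $\exp(-2^{K_i+1})\le2p_i$. Then (P4) holds and $K_i=O(\log\log(3N))$. Compute $\hat J$ for every $i$, with $K=K_i$. If $\phi_{\hat J}(y)\le8$ for all $i$, then by (9) the shares $y$ and integers $K_i$ form a plan of length $10$.

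Otherwise $\phi_{\hat J}(y)>8$ for some $i$, which forces $K_i\ge2$. The function $\phi_{\hat J}$ is convex and nonincreasing, and $\phi_{\hat J}(2y)\ge\phi_{\hat J}(y)/2>4$. Let $-w$, with $w\ge0$, be a subgradient at $2y$.

Consider any $(y',p')\in\mathcal Z$. If $K_i'\ge K_i$, then $\phi_{\hat J}(y')\le4$, and so $w\cdot y'>2\,w\cdot y$. If $K_i'<K_i$, then $p_i'\ge\exp(-2^{K_i})>2p_i$. In both cases,
$$\frac{w\cdot y'}{w\cdot y}+\frac{p_i'}{p_i}\ge2,$$
where the first term is omitted if $w=0$. This is the required halfspace. ∎
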